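# A Short Convergence and Existence Proof for the Smooth Proximal Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Eckstein and Ferris on the Bregman proximal method of multipliers for solvable monotone complementarity problems. One inequality and one closed-graph property yield both the convergence of the iterates and, by a connectedness argument, their existence. Beyond calculus and compactness, the only tool is Brouwer's fixed point theorem. We need no sum or range theorems for monotone operators, and no surjectivity of the Bregman gradients. The theorem is proved with two corrections: the error condition must pair each residual with the iterate at which it is evaluated, and the continuous differentiability claim needs continuous second derivatives. Examples show that the printed statement is false without these corrections. For summable errors, our error condition is necessary as well as sufficient for convergence.

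## 1 Introduction

Our subject is the *nonlinear complementarity problem* (NCP) on a box. Given bounds $l\in[-\infty,\infty)^n$ and $u\in(-\infty,\infty]^n$ with $l\le u$, and a continuous map $F$ from an open set $D\subseteq\Re^n$ to $\Re^n$, one seeks $x\in D$ with

$$x=\operatorname{mid}(l,\,x-F(x),\,u), \tag{1}$$

the median being taken in each coordinate. We assume that $F$ is *monotone*, meaning $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in D$.

Eckstein and Ferris [8] proposed a smooth version of Rockafellar's proximal method of multipliers [14] for this problem. It uses strictly convex functions $\tilde h(x)$ and $h(y)=\sum_i h_i(y_i)$, and scalars $c_k>0$. With

$$P_k(\xi)=(\nabla h)^{-1}\Big(\operatorname{mid}\big(\nabla h(y^k)+c_k(\xi-l),\ \nabla h(0),\ \nabla h(y^k)+c_k(\xi-u)\big)\Big), \tag{2}$$

defined wherever the median lies in the range of $\nabla h$, the recursion is

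$$F(x^{k+1})+\frac1{c_k}\big(\nabla\tilde h(x^{k+1})-\nabla\tilde h(x^k)\big)+P_k(x^{k+1})=d^k, \tag{3}$$

$$y^{k+1}=P_k(x^{k+1}). \tag{4}$$

Here $d^k$ is the residual left by an inexact solver. The main result of [8], its Theorem 4, makes three assertions, under hypotheses recalled below. The iterates converge to a solution and its multiplier, they exist, and the system (3) is continuously differentiable with positive definite Jacobian.

The proof in [8] builds a duality framework, obtains (2) by inverting a set-valued map piece by piece, and shows that a primal-dual operator is maximal monotone using [10, 13]. It then imports convergence from [7] and existence from [6]. The existence theory for such iterations [1, 6, 12] rests in turn on range theorems for sums of maximal monotone operators, of the type due to Brézis and Haraux [2].

We replace the framework and the inversion by an observation about signs, and we never need the primal-dual operator to be maximal. The main simplification is that existence requires no separate theory. The two facts that give convergence also show that the set of points from which an exact step can be taken is closed. That set is open by Brouwer's theorem, and it contains every solution pair, so by connectedness it is the whole space of starting points.

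Several ingredients are not ours. The convergence argument follows the familiar pattern of [6, 7], based on the three-point identity of [5]. Solodov and Svaiter [15] showed that one Bregman axiom is redundant, and Butnariu and Kassay [4] showed that a closedness condition can replace maximality in proving convergence. The closest convergence proof we know is Laude's [9, Theorem 3.14], which treats Legendre functions and relative errors and argues by continuity, as we do. Existence without surjectivity, for Legendre functions and maximal operators having a root, appears in [1, Corollary 3.14]. Continuation, and the use of Brouwer's theorem on a ball, are classical [11]. We have not seen them combined with the convergence inequality to prove existence for this method.

The statement in the report version of [8], to which all our references are made, needs two corrections. First, its error condition involves $\langle d^k,x^k\rangle$, although $d^k$ is the residual at $x^{k+1}$. We take this to be an indexing slip and use $\langle d^k,x^{k+1}\rangle$. Second, its claim of continuous differentiability omits continuity of the second derivatives of $\tilde h$ and, away from zero, of the $h_i$.

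Section 2 derives the basic inequality, and Section 3 proves the three assertions. Section 4 shows that the literal statement is false without the corrections.

## 2 A Simple Description of One Iteration

For a differentiable function $g$, write $D_g(a,b)=g(a)-g(b)-\langle\nabla g(b),a-b\rangle$. The following assumptions are in force from now on.

**A1.** $F$ is continuous and monotone on the open set $D$, and its graph is closed in $\Re^n\times\Re^n$.

**A2.** Problem (1) has a solution.

**A3.** $\tilde h$ is strictly convex and continuously differentiable on an open convex set $\tilde S\supseteq\overline D$. Each $h_i$ has the same properties on $\Re$.

**A4.** If $g$ is $\tilde h$ or one of the $h_i$, then every set $\{b\mid D_g(a,b)\le\alpha\}$ is bounded. Here $a$ and $b$ range over $\tilde S$ or $\Re$, respectively.

All four follow from the hypotheses of [8, Theorem 4]. There $F$ is maximal monotone, so its graph is closed, because the closure of a monotone set is monotone. The functions $\tilde h$ and $h_i$ are Bregman functions with zones $\tilde S\supseteq\overline D$ and $\Re$, and the definition of such functions includes A3 and A4.

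Subtracting a linear function from $h$ changes neither $D_h$ nor (2), so we assume $\nabla h(0)=0$. Put

$$S=\tilde S\times\Re^n,\qquad \hat h(x,y)=\tilde h(x)+h(y),\qquad \Delta=D_{\hat h}.$$

On $S\times S$, the function $\Delta$ is continuous, nonnegative, and zero only on the diagonal. Since it is a sum of nonnegative terms covered by A4, each $\Delta(z,\cdot)$ has bounded sublevel sets. By A3, all limit points of a sequence in $D\times\Re^n$ lie in $S$.

### 2.1 Complementarity as a Sign Condition

Let $\pi(v)=\operatorname{mid}(l,v,u)$, and let $N$ consist of the pairs $(w,y)\in\Re^n\times\Re^n$ such that

$$l\le w\le u,\qquad y_i>0\Rightarrow w_i=u_i,\qquad y_i<0\Rightarrow w_i=l_i.$$

Membership in $N$ depends on $y$ only through the signs of its components. Inspecting each coordinate gives

$$w=\pi(v)\iff(w,v-w)\in N. \tag{5}$$

As in [8], we combine $F$ and $N$ into one set, whose elements are pairs of vectors in $\Re^{2n}$:

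$$T=\Big\{\big((x,y),\,(F(x)+y,\ w-x)\big)\ \Big|\ x\in D,\ (w,y)\in N\Big\}.$$

We call $z$ a *root* if $(z,0)\in T$. By (5), the roots are exactly the pairs $(x,-F(x))$ in which $x$ solves (1).

**Proposition 1** *The set $T$ is closed, and $\langle z-z',t-t'\rangle\ge0$ for all $(z,t),(z',t')\in T$.*

*Proof.* By (5), $N=\{(w,y)\mid w=\pi(w+y)\}$, which is closed. Along a convergent sequence in $T$, each of $x$, $y$, $F(x)$ and $w$ converges. The limit is therefore in $T$ by A1.

The inner product equals $\langle F(x)-F(x'),x-x'\rangle+\langle w-w',y-y'\rangle$, and its first term is nonnegative. If $y_i>y_i'$, then $y_i>0$ or $y_i'<0$. Hence $w_i=u_i$ or $w_i'=l_i$, and in either case $w_i\ge w_i'$. The case $y_i<y_i'$ is symmetric, so the second term is nonnegative too. □

### 2.2 The Basic Inequality

We now fix one iteration and drop its index. Write $P(\xi,y)$ for (2) with $y,c$ in place of $y^k,c_k$. Since $\nabla h(0)=0$, it takes the form

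$$P(\xi,y)=(\nabla h)^{-1}\big(c\,(v-\pi(v))\big),\qquad v=\xi+c^{-1}\nabla h(y). \tag{6}$$

Call $z^+=(x^+,y^+)\in D\times\Re^n$ a *successor* of $z=(x,y)\in S$ with residual $d$ if (3)–(4) hold with $z,z^+,c,d$ in place of $(x^k,y^k),(x^{k+1},y^{k+1}),c_k,d^k$.

**Proposition 2** *A point $z^+\in S$ is a successor of $z\in S$ with residual $d$ if and only if*

$$\Big(z^+,\ (d,0)+c^{-1}\big(\nabla\hat h(z)-\nabla\hat h(z^+)\big)\Big)\in T. \tag{7}$$

*In that case, every root $z^*=(x^*,y^*)$ satisfies*

$$\Delta(z^*,z^+)+\Delta(z^+,z)\le\Delta(z^*,z)+c\,\langle d,x^+-x^*\rangle. \tag{8}$$

*Proof.* Set $v=x^++c^{-1}\nabla h(y)$ and $w=v-c^{-1}\nabla h(y^+)$. The components of $v-w$ have the same signs as those of $y^+$, so (6) and (5) give

$$y^+=P(x^+,y)\iff w=\pi(v)\iff(w,y^+)\in N.$$

As $w-x^+=c^{-1}(\nabla h(y)-\nabla h(y^+))$, this says that (4) is the second block of (7). Given (4), equation (3) is the first block.

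Applying Proposition 1 to (7) and $(z^*,0)$ gives

$$0\le c\,\langle d,x^+-x^*\rangle+\langle\nabla\hat h(z)-\nabla\hat h(z^+),\,z^+-z^*\rangle.$$

By the definition of $\Delta$, the last term is $\Delta(z^*,z)-\Delta(z^*,z^+)-\Delta(z^+,z)$. □

## 3 Analysis of the Proximal Method of Multipliers

### 3.1 Convergence of the Iterates

Let $z^k=(x^k,y^k)\in S$ satisfy (3)–(4). Summing (8) gives, for every root $z^*$ and all $p>m$,

$$\Delta(z^*,z^p)+\sum_{k=m}^{p-1}\Delta(z^{k+1},z^k)\le\Delta(z^*,z^m)+\sum_{k=m}^{p-1}c_k\langle d^k,x^{k+1}-x^*\rangle. \tag{9}$$

**Theorem 1** *Assume A1–A4 and $\inf_k c_k>0$. Let $\{(x^k,y^k)\}\subset S$ satisfy (3)–(4), with $\sum_k c_k\|d^k\|<\infty$ and*

$$\sup_p\ \sum_{k=0}^{p}c_k\langle d^k,x^{k+1}\rangle<\infty. \tag{10}$$

*Then $\{x^k\}$ converges to a solution $\bar x$ of (1), and $y^k\to-F(\bar x)$.*

*Proof.* Take $m=0$ and any root in (9). The right side is bounded above in $p$, so $\{z^k\}$ is bounded and $\Delta(z^{k+1},z^k)\to0$.

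Choose a subsequence along which $(z^k,z^{k+1})\to(\bar z,z')\in S\times S$. Then $\Delta(z',\bar z)=0$, so $z'=\bar z$. Since $d^k\to0$ and $\{1/c_k\}$ is bounded, the pair in (7) tends to $(\bar z,0)$ along this subsequence. As $T$ is closed, $\bar z$ is a root.

Now use (9) with $z^*=\bar z$. Because $\{x^k\}$ is bounded, there is a constant $R$ such that

$$\Delta(\bar z,z^p)\le\Delta(\bar z,z^m)+R\sum_{k\ge m}c_k\|d^k\|\qquad(p>m).$$

Let $z''$ be any limit point of $\{z^k\}$. First let $z^p\to z''$, and then let $z^m\to\bar z$, along subsequences. This gives $\Delta(\bar z,z'')\le0$, so $z''=\bar z$. Thus the bounded sequence $\{z^k\}$ converges to the root $\bar z$. □

Condition (10) holds in particular when the series converges. It also cannot be weakened: if $\sum_k c_k\|d^k\|<\infty$ and $\{x^k\}$ converges, then the series in (10) converges absolutely.

### 3.2 Existence of the Iterates

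The inequality (8) and the closedness of $T$ also give existence. The one further ingredient is Brouwer's theorem [3]: a continuous map of a closed ball in $\Re^n$ into itself has a fixed point.

**Theorem 2** *Assume A1–A4. For every $(x^0,y^0)\in S$ and all positive $c_k$, there are sequences satisfying (3)–(4) with $d^k\equiv0$.*

*Proof.* Fix $c>0$, and let $E$ be the set of $z\in S$ that have a successor with residual $0$. Successors lie in $S$, so it suffices to prove $E=S$. By (7), a root $z^*$ is its own successor, so $E\neq\emptyset$. Since $S$ is connected, we need only show that $E$ is closed and open in $S$.

*Closed.* Let $z_j\in E$ tend to $z\in S$, and let $z_j^+$ be corresponding successors. By (8), $\Delta(z^*,z_j^+)\le\Delta(z^*,z_j)$, which is bounded. Hence $\{z_j^+\}$ has a limit point $z^+\in S$. As $T$ is closed, (7) passes to the limit, and $z\in E$.

*Open.* A point $z=(x,y)$ lies in $E$ exactly when

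$$G_z(\xi)=F(\xi)+c^{-1}\big(\nabla\tilde h(\xi)-\nabla\tilde h(x)\big)+P(\xi,y)$$

vanishes at some $\xi$. Each $h_i'$ is an increasing homeomorphism onto an open interval. So $(z,\xi)\mapsto G_z(\xi)$ is continuous and has an open domain, and the $i$th component of $P(\xi,y)$ is a nondecreasing function of $\xi_i$ alone. Since $\tilde h$ is strictly convex, $G_z$ is strictly monotone.

Suppose $G_z(a)=0$. Take a closed ball $B$, with center $a$ and radius $r>0$, on which $G_z$ is defined. Strict monotonicity gives $\langle G_z(\xi),\xi-a\rangle>0$ on its boundary. By compactness, for all $z'$ near $z$ the map $G_{z'}$ is defined on $B$ and satisfies the same inequality.

If such a $G_{z'}$ had no zero in $B$, then $\xi\mapsto a-rG_{z'}(\xi)/\|G_{z'}(\xi)\|$ would have a fixed point $\xi$, necessarily on the boundary. At that point, $\langle G_{z'}(\xi),\xi-a\rangle=-r\|G_{z'}(\xi)\|<0$, a contradiction. Hence $z'\in E$. □

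These sequences meet the error conditions of Theorem 1 trivially. The range hypotheses imposed for existence in [8] have not been used.

### 3.3 Differentiability of the Subproblems

It remains to differentiate the function $F+c_k^{-1}\nabla\tilde h+P_k$ appearing in (3). We call a matrix $J$ positive definite if $\langle Js,s\rangle>0$ for all $s\ne0$, without requiring symmetry.

**Theorem 3** *Assume A1 and A3. Let $F$ and $\nabla\tilde h$ be differentiable. Suppose $h_i''(t)$ exists and is positive for $t\neq0$, with $h_i''(t)\to\infty$ as $t\to0$. Set $\kappa_i(t)=1/h_i''(t)$ for $t\ne0$, and $\kappa_i(0)=0$. Then $F+c_k^{-1}\nabla\tilde h+P_k$ is differentiable on its domain, with Jacobian*

$$\nabla F(\xi)+c_k^{-1}\nabla^2\tilde h(\xi)+c_k\operatorname{diag}\big(\kappa_i([P_k(\xi)]_i)\big). \tag{11}$$

*This Jacobian is positive definite wherever $\nabla^2\tilde h$ is. It is continuous if $\nabla F$ and $\nabla^2\tilde h$ are continuous and each $h_i''$ is continuous away from $0$.*

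*Proof.* Let $\psi_i=(h_i')^{-1}$. The mean value theorem gives $h_i'(t)/t\to\infty$ as $t\to0$, so $\psi_i'(0)=0$. Together with the inverse function rule, this shows that $\psi_i'=\kappa_i\circ\psi_i$ throughout the domain of $\psi_i$.

By (6), $[P_k(\xi)]_i=\psi_i(\rho_i(\xi_i))$, where $\rho_i$ is Lipschitz and has derivative $c_k$ wherever it is nonzero. At such points the chain rule applies. Where $\rho_i=0$, the composition has derivative $0$, because $\rho_i$ is Lipschitz and $\psi_i'(0)=0$. This proves (11).

The last matrix in (11) is positive semidefinite. So is the first, since $\langle\nabla F(\xi)s,s\rangle=\lim_{t\downarrow0}t^{-1}\langle F(\xi+ts)-F(\xi),s\rangle\ge0$. This gives the claim of definiteness. The continuity claim follows from (11), as each $\kappa_i$ is continuous at $0$. □

Theorems 1–3 contain every assertion of [8, Theorem 4], with the two corrections stated in Section 1.

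## 4 Examples Concerning the Original Statement

Nothing in this section is needed for the proofs above.

**The error condition.** As printed, [8, Theorem 4] assumes that $\sum_k c_k\|d^k\|<\infty$ and that $\sum_k c_k\langle d^k,x^k\rangle$ converges. These conditions do not imply convergence of the iterates. Take $n=1$, $F\equiv0$ on $\Re$, $l=-\infty$, $u=\infty$, $c_k\equiv1$, and

$$h(y)=y^2/2,\qquad \tilde h(x)=|x|-\log(1+|x|).$$

Then $P_k\equiv0$, and $\tilde h'(x)=x/(1+|x|)$ is continuous and strictly increasing. Direct computation gives $D_{\tilde h}(a,b)\ge\log(1+|b|)-1-|a|$, so A4 holds. The two remaining Bregman axioms, B6 and B7 of [8], hold because $D_{\tilde h}$ is continuous on $\Re^2$ and vanishes only on the diagonal.

For $j\ge0$, let $\alpha_j=(j+2)^{-1/2}$. Define $y^k=0$ and $x^k=s_k-1\ge0$, where

$$s_{2j}=j+1,\qquad s_{2j+1}=\frac{j+1}{1-\alpha_j}.$$

Then (3)–(4) hold with $d^k=1/s_k-1/s_{k+1}$. Using $(j+1)/(j+2)=1-\alpha_j^2$, we find

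$$d^{2j}s_{2j}=\alpha_j,\qquad d^{2j+1}s_{2j+1}=-\alpha_j.$$

Both $|d^{2j}|$ and $|d^{2j+1}|$ are therefore at most $\alpha_j/(j+1)$, so $\sum_k|d^k|<\infty$. Also $\sum_k d^kx^k=\sum_k d^ks_k-\sum_k d^k$ converges. Yet $x^k\to\infty$.

This failure requires $D_{\tilde h}$ to grow slowly. Suppose that, for some root $z^*$ and constant $M$,

$$\|x-x^*\|\le M\big(1+D_{\tilde h}(x^*,x)\big)\qquad\forall\,x\in D.$$

This holds whenever $\tilde h$ is strongly convex, as in the implementation of [8]. Choose $m$ with $M\sum_{k\ge m}c_k\|d^k\|\le1/2$, and let $\mu_p=\max_{m\le k\le p}\Delta(z^*,z^k)$. Then (9) gives $\mu_p\le\Delta(z^*,z^m)+(1+\mu_p)/2$. So $\{z^k\}$ is bounded, and (10) follows from summability alone. For such $\tilde h$, Theorem 1 thus proves the convergence assertion exactly as printed.

**The differentiability hypotheses.** Take $n=1$, $F\equiv0$, $c_k=1$ and $h(y)=|y|^{3/2}$, which meet the printed hypotheses. If $l=-\infty$, $u=\infty$ and $\tilde h(x)=|x|^{3/2}$, then $F+\tilde h'+P_k=\tilde h'$ is not differentiable at $0$. Smoothness of $\tilde h$ must therefore be assumed.

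Next take $l=u=0$, $y^k=0$ and $\tilde h(x)=x^2/2$, so that $P_k=(h')^{-1}$. Add to $h'$ a small multiple of a differentiable function that is supported in $[1/2,3/2]$, has bounded derivative, and equals $(t-1)^2\sin(1/(t-1))$ near $t=1$. The printed hypotheses still hold, but $h''$ is discontinuous at $1$, and so (11) is discontinuous at $\xi=h'(1)$. Continuity of $h''$ away from zero must therefore be assumed as well.
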